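# Moderate and Large Deviations of Minimum-Mean-Distortion Codebooks for Discrete and Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether codebooks that minimize the mean distortion also give the best decay of the excess distortion probability. In the moderate-deviations setting they do, for the quadratic Gaussian source and for discrete memoryless sources under the usual smoothness and positive-dispersion assumptions. In the large-deviations setting they do not, for the Gaussian source at every rate and for discrete sources that satisfy a condition on optimal output distributions. For the Gaussian source at rates below half a bit, we find their exponent exactly at distortion levels slightly above the distortion-rate function. This follows from a transition in the shape of the codebook. For small $b\gg\sqrt{\log n/n}$, the fraction of codewords whose power is more than $b$ from its typical value is $e^{-\Omega(nb)}$ below half a bit, but $e^{-\Theta(nb^2)}$ above $\frac12\log_2 3$ bits.

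## I. Introduction

A fixed-rate lossy source code can be judged by its mean distortion or by the probability that its distortion exceeds a level $D$. To first order, both criteria lead to the rate-distortion function $R(P,D)$ [1].

Much finer results are known for the second criterion. In the *large-deviations* (LD) regime, the rate is a constant above $R(P,D)$. The optimal exponent is due to Marton [2] for discrete memoryless sources (DMSs) and to Ihara and Kubo [3] for Gaussian sources. At rates within $O(1/\sqrt n)$ of $R(P,D)$, performance is governed by the dispersion $V(P,D)$ [4], [5]. Tan [6] treated the intermediate *moderate-deviations* (MD) regime. At rate $R(P,D)+\epsilon_n$, the smallest excess distortion probability is

$$\exp\Big[-(1+o(1))\frac{n\epsilon_n^2}{2V(P,D)}\Big].\tag{1}$$

The codes attaining these limits are built for the purpose, whereas quantizers are ordinarily designed to minimize the mean distortion. In this paper, we ask whether such a quantizer attains (1), and whether it attains the optimal LD exponent. Estimates of the optimal mean distortion, such as [7], do not decide this, because the relevant events contribute far less to the mean than the error terms do.

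The two regimes give different answers.

- Under the hypotheses of [6], every sequence of minimum-mean-distortion codebooks attains (1) (Theorems 2 and 4).
- No such sequence attains the optimal LD exponent for the Gaussian source. The same holds for a class of DMSs that includes binary sources with Hamming distortion and finite exponent (Theorems 3 and 6).
- For the Gaussian source below half a bit, the codewords are confined unusually tightly to one sphere. This fails above $\frac12\log_23$ bits (Theorem 8). The confinement yields the exact exponent below half a bit, for $D$ slightly above the distortion-rate function (Theorem 9).

Our starting point is to compare the gain from inserting a codeword with the loss from deleting one. This idea underlies the micro-macro inequalities of Graf, Luschgy and Pagès [8], [9] and the radius estimates of Pagès and Sagna [10], all in fixed dimension and at high resolution. For long blocks, Kostina and Verdú [11] gave a necessary condition on good codes in terms of normalized relative entropy. Spherical source codes go back to Sakrison [12]. Zhou, Tan and Motani [13] found the MD and LD behavior of random spherical and i.i.d. Gaussian codebooks, and Pronzato and Zhigljavsky [14] computed when one sphere ceases to be the best law for a random quantizer. The last two works concern random ensembles. We are not aware of earlier MD or LD results for the minimizers themselves.

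## II. System Model and Basic Definitions

Logarithms are natural. The letters $x,y,c$ denote sequences of length $n$, $X\sim P^n$ is the source block, and $d(x,y)=\frac1n\sum_i d(x_i,y_i)$. We consider two models.

For a DMS, the alphabets $\mathcal X,\hat{\mathcal X}$ are finite, $P$ has full support, and each source letter has a reproduction of zero distortion. The largest and the smallest positive values of the single-letter distortion are $d_{\max}$ and $d_+$. For the Gaussian source, the distortion is the squared error, and by scaling we take $P=\mathcal N(0,1)$.

For a codebook $\mathcal C\subset\hat{\mathcal X}^n$ of size $M\ge2$ and rate $\frac1n\log M$, put

$$\ell_{\mathcal C}(x):=n\min_{c\in\mathcal C}d(x,c),\qquad e(\mathcal C,D):=\mathbb P(\ell_{\mathcal C}(X)>nD).$$

We write $\ell$ when $\mathcal C$ is clear. Let $q(x)$ be a nearest codeword, with ties broken by a fixed ordering. The *cell* of $c$ is $\mathcal V_c:=q^{-1}(c)$, and $p_c$ is its probability. For a sequence of codebooks, $\underline E(D)$ and $\overline E(D)$ are the lower and upper limits of $-\frac1n\log e(\mathcal C_n,D)$.

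**Definition 1.** A codebook is *stable* if $\mathbb E\,\ell(X)$ cannot be decreased by replacing one codeword with another element of $\hat{\mathcal X}^n$.

This is the single-swap optimality of local search algorithms [15]. Minimum-mean-distortion codebooks of a given size exist (see [16] for the Gaussian case) and are stable. Our results hold for all stable codebooks.

Let $e^*(N,D)$ be the infimum of $e(\mathcal C,D)$ over codebooks with at most $N$ words. Let $\epsilon_n>0$ tend to zero, and consider the following hypotheses.

**(A)** $P$ is a DMS, $R(Q,D)$ is twice differentiable in $Q$ near $P$, and $n\epsilon_n^2/\log n\to\infty$. The dispersion $V(P,D)$, which is the variance under $P$ of the partial derivatives of $R(\cdot,D)$ at $P$, is positive.

**(B)** $P$ is Gaussian, $0<D<1$ and $n\epsilon_n^2\to\infty$. Here $R(P,D)=\frac12\log\frac1D$ and $V(P,D)=\frac12$.

Under either hypothesis, [6] shows that

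$$\lim_{n\to\infty}\frac1{n\epsilon_n^2}\log e^*\big(e^{n(R(P,D)+\epsilon_n)},D\big)=-\frac1{2V(P,D)}.\tag{2}$$

For a DMS and $R>R(P,D)$, there are codes of rate $R$ whose exponent is at least

$$F(P,R,D):=\min_{Q:\,R(Q,D)\ge R}D(Q\|P)>0,\tag{3}$$

and this is optimal wherever $F$ is continuous in $R$ [2].

Finally, define the gain from inserting $y$ and the loss from deleting $c$ by

$$G(y):=\mathbb E[\ell(X)-nd(X,y)]^+,\qquad L(c):=\mathbb E[\ell_{\mathcal C\setminus c}(X)-\ell(X)],$$

and let $G^*:=\sup_yG(y)$.

**Lemma 1.** *If $\mathcal C$ is stable, then every $c\in\mathcal C$ satisfies $G^*\le L(c)$ and $G^*\le\frac{2n}M\mathbb E\,d(X,c)$.*

*Proof.* After $c$ is replaced by $y$, the total distortion is at most $\min\{\ell,nd(\cdot,y)\}+\ell_{\mathcal C\setminus c}-\ell$. Its mean is $\mathbb E\ell-G(y)+L(c)$, so stability gives $G(y)\le L(c)$.

For $c'\ne c$, the function $\ell_{\mathcal C\setminus c'}-\ell$ vanishes outside $\mathcal V_{c'}$ and is at most $nd(\cdot,c)$. Summing $G^*\le L(c')$ over $c'\ne c$ gives $(M-1)G^*\le n\mathbb E\,d(X,c)$. ∎

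## III. Discrete Memoryless Sources (DMS)

**Theorem 2.** *For a DMS, let $\kappa:=2|\hat{\mathcal X}|d_{\max}/d_+$. Every stable codebook of size $M$ satisfies*

$$e(\mathcal C,D)\le e^*(N,D)+\kappa n^2\frac NM\qquad\text{for all }D\ge0,\ N\ge1.\tag{4}$$

*Consequently, under (A), stable codebooks $\mathcal C_n$ of rates $R(P,D)+\epsilon_n$ satisfy*

$$\lim_{n\to\infty}\frac1{n\epsilon_n^2}\log e(\mathcal C_n,D)=-\frac1{2V(P,D)}.$$

By (4), a stable codebook matches any code with excess distortion probability $e^{-nE}$ at an additional rate of about $E$. In the MD regime, this price is of order $\epsilon_n^2$, which is negligible compared with $\epsilon_n$.

*Proof.* Let $\mathcal C'$ attain $e^*(N,D)$. Let $\mathcal C''$ consist of the words that differ from a word of $\mathcal C'$ in at most one position, so that $|\mathcal C''|\le n|\hat{\mathcal X}|N$.

Suppose that $\ell_{\mathcal C'}(x)\le nD<\ell(x)$. Then $\ell_{\mathcal C''}(x)\le\ell(x)-d_+$. Indeed, if $\ell_{\mathcal C'}(x)>0$ we can correct one position of positive distortion, and otherwise we use $\ell(x)\ge d_+$. Hence, by Lemma 1,

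$$d_+\mathbb P\big(\ell_{\mathcal C'}(X)\le nD<\ell(X)\big)\le\sum_{y\in\mathcal C''}G(y)\le n|\hat{\mathcal X}|N\cdot\frac{2nd_{\max}}M .$$

This proves (4).

Now fix $\eta\in(0,1)$ and take $N=Me^{-\eta n\epsilon_n}$. The logarithm of the last term in (4), divided by $n\epsilon_n^2$, tends to $-\infty$. By (2), the upper limit is therefore at most $-(1-\eta)^2/(2V(P,D))$. Let $\eta\to0$. The matching lower bound follows from $e(\mathcal C_n,D)\ge e^*(M,D)$ and (2). ∎

In the LD regime, a price must indeed be paid. Call $\nu$ an *optimal output* for $(Q,D)$ if it is the output distribution of a test channel attaining $R(Q,D)$.

**Theorem 3.** *Let $0<R<R(P,0)$, define $D_0$ by $R(P,D_0)=R$, and let $D>D_0$ satisfy $F(P,R,D)<\infty$. Suppose that, for some minimizer $Q^*$ in (3), the pairs $(P,D_0)$ and $(Q^*,D)$ have no common optimal output. Then every sequence of stable codebooks with rates tending to $R$ satisfies*

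$$\overline E(D)<F(P,R,D).$$

The condition on outputs always holds for a binary source with Hamming distortion. There the optimal backward channels are binary symmetric, with crossover probabilities $D_0<D<\frac12$. A common output $\nu$ would give $R\le I(\nu,\mathrm{BSC}_D)<I(\nu,\mathrm{BSC}_{D_0})=R$.

*Proof.* We first show that no cell is small. Fix $\xi>0$. By the rate-distortion theorem and its converse, for large $n$ there is a codebook $\mathcal C'$ of size at most $e^{n(R+\xi)}$ with $\mathbb E\ell_{\mathcal C'}\le\mathbb E\ell-1$. Thus $\sum_{y\in\mathcal C'}G(y)\ge1$. Since $G^*\le L(c)\le nd_{\max}p_c$ and $\xi$ is arbitrary,

$$\min_cp_c\ge e^{-nR-o(n)}.\tag{5}$$

Let $I(Q,\nu,\Delta)$ be the least mutual information of a joint distribution with marginals $Q,\nu$ and mean distortion at most $\Delta$, or $+\infty$ if there is none. This function is lower semicontinuous. It is at least $R(Q,\Delta)$, with equality exactly for optimal outputs. By the method of types [17], a word of type $\nu$ is within distortion $\Delta$ of at most a fraction $e^{-nI(Q,\nu,\Delta)+o(n)}$ of the type class of $Q$.

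There is $\eta>0$ such that, for all $\nu$ and all $Q,Q'$ with $\|Q-Q^*\|_1\le\eta$ and $\|Q'-P\|_1\le\eta$,

$$\max\{I(Q,\nu,D),\,I(Q',\nu,D_0+\eta)\}\ge R+\eta.\tag{6}$$

Otherwise, compactness would give a $\nu$ with $I(Q^*,\nu,D)\le R\le R(Q^*,D)$ and $I(P,\nu,D_0)\le R$, which would be a common optimal output.

Call a codeword of type $\nu$ *useful* if $I(Q,\nu,D)<R+\eta$ for some $Q$ within $\eta$ of $Q^*$. Write $P_X$ for the type of $X$. By (6), the cells of the useful codewords have total probability at most

$$\mathbb P(\|P_X-P\|_1>\eta)+e(\mathcal C_n,D_0+\eta)+Me^{-n(R+\eta)+o(n)}.$$

All three terms are exponentially small. For the second, apply (3) and (4) with $N=e^{nr}$ and $R(P,D_0+\eta)<r<R$. By (5), there are thus at most $e^{n(R-\eta')}$ useful codewords, for some $\eta'>0$ and all large $n$.

Let $Q_t=(1-t)Q^*+tP$, with $t>0$ so small that $\|Q_t-Q^*\|_1<\eta$ and $R(Q_t,D)>R-\eta'$. Take $n$-types converging to $Q_t$. The useful codewords cover at most a fraction $e^{n(R-\eta'-R(Q_t,D))+o(n)}$ of these type classes at distortion $D$, and the other codewords cover at most $e^{-n\eta+o(n)}$. Both fractions vanish. Hence $\overline E(D)\le D(Q_t\|P)\le(1-t)F(P,R,D)$. ∎

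## IV. Quadratic Gaussian Source Coding

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, and put $K(s):=\frac12(s-1-\log s)$. The Chernoff bound gives $\gamma\{\|x\|^2\ge ns\}\le e^{-nK(s)}$ for $s\ge1$, and the same bound on the lower tail for $s\le1$. By Stirling's formula, for large $n$ and uniformly for $s$ in compact subsets of $(0,\infty)$,

$$\gamma\{ns-1\le\|x\|^2\le ns\}\ge n^{-1}e^{-nK(s)}.\tag{7}$$

### A. Moderate deviations

**Theorem 4.** *Under (B), stable codebooks $\mathcal C_n$ of rates $R(P,D)+\epsilon_n$ satisfy*

$$\lim_{n\to\infty}\frac1{n\epsilon_n^2}\log e(\mathcal C_n,D)=-1.$$

As in [6], the Gaussian case needs no logarithmic factor in the condition on $\epsilon_n$. The proof uses a local version of (4).

**Lemma 5.** *Fix $v_0>0$. For all large $n$, every stable codebook of size $M$, every $z\in\mathbb R^n$ and all $u\ge v\ge v_0$,*

$$\gamma\{x:\|x-z\|^2\le nu,\ \ell(x)\ge nv\}\le\frac{n^4}M\Big(\frac uv\Big)^{n/2}.$$

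*Proof.* Stability forces each codeword to be the centroid of its cell. Hence $\sum_cp_c\|c\|^2\le n$, so some codeword has $\mathbb E\|X-c\|^2\le2n$. Lemma 1 gives $G^*\le4n/M$.

By Rogers' theorem [18], for $n\ge9$ a ball of radius $r>1$ can be covered by $C_0n^{5/2}r^n$ unit balls, where $C_0$ is an absolute constant. The set in the lemma is therefore covered by $O(n^{5/2}(u/v)^{n/2})$ balls of radius $\sqrt{nv-1}$. Inserting the center of one of them lowers $\ell$ by at least $1$ on the part of the set inside it. Each such part thus has measure at most $G^*$. ∎

*Proof of Theorem 4.* For $s\ge1$, Lemma 5 with $z=0$ gives

$$e(\mathcal C_n,D)\le e^{-nK(s)}+\frac{n^4}M\Big(\frac sD\Big)^{n/2}.\tag{8}$$

Take $s=e^{2(1-\eta)\epsilon_n}$ with $\eta\in(0,1)$. Then $K(s)\sim(1-\eta)^2\epsilon_n^2$. The second term equals $n^4e^{-\eta n\epsilon_n}$, and it is negligible because $n\epsilon_n$ dominates both $n\epsilon_n^2$ and $\log n$. Let $\eta\to0$, and use (2) for the converse. ∎

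### B. Large deviations at all rates

From now on, $R>0$ is fixed, the codebooks are stable of size $M=\lceil e^{nR}\rceil$, and

$$D_0:=e^{-2R},\qquad \tau:=1-D_0.$$

For $D\in(D_0,1)$, let $\delta:=R-R(P,D)=\frac12\log(D/D_0)$. The optimal exponent over all codes is $F:=K(e^{2\delta})$ [3].

**Theorem 6.** *Let $R>0$ and $D_0<D<1$, and put*

$$\bar s:=\min_{u>0}\Big(\tau+\frac1u\Big)\big(2R+uD-\log(1+u\tau)\big).$$

*Every sequence of stable codebooks of sizes $\lceil e^{nR}\rceil$ satisfies*

$$K(1+2\delta)\le\underline E(D)\le\overline E(D)<K(\bar s)\le F.$$

*Moreover, $\bar s\le1+2\delta(1+D-D_0)$.*

If $R\to\infty$ with $\delta$ fixed, both bounds tend to $\delta-\frac12\log(1+2\delta)$. This grows linearly in $\delta$, while $F$ grows exponentially. The quantity $K(\bar s)$ is the expression in [13, Theorem 3] for the exponent of a random i.i.d. Gaussian codebook, with codeword variance $\tau$ in place of $1-D$.

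The proof requires information on individual cells. Put

$$\rho_c:=\frac{\|c\|^2}n,\qquad s_c:=\frac{\mathbb E[\|X\|^2\mid\mathcal V_c]}n,\qquad\Delta_c:=\frac{\mathbb E[\ell(X)\mid\mathcal V_c]}n.$$

We call $\rho_c$ the *power* of $c$. The centroid property gives $\rho_c=s_c-\Delta_c$. The following lemma is proved in the appendix.

**Lemma 7.** *There is $C=C(R)$ such that the following hold for large $n$, uniformly over stable codebooks of size $\lceil e^{nR}\rceil$ and their codewords.*

*(i) $p_c\ge1/(n^2M)$ and $s_c\le C$.*

*(ii) The set $\mathcal U_c$ of $x\in\mathcal V_c$ with $|\|x\|^2/n-s_c|\le C/\sqrt n$ and $|\ell(x)/n-\Delta_c|\le C/\sqrt n$ has measure at least $p_c/2$.*

*(iii) $\Delta_c\ge D_0e^{s_c-1}-O(n^{-1/2})$.*

*(iv) $\gamma\{x:\ell(x)\ge D_0\|x\|^2+nh\}\le n^6e^{-nh/8}$ for $0\le h\le\tau/2$.*

We also need a bound on spherical caps. For $s>D$, define $J(s,\rho)\in[0,\infty]$ by

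$$e^{-2J(s,\rho)}=\Big[1-\frac{(s+\rho-D)^2}{4s\rho}\Big]^+=\Big[\frac Ds-\frac{(s-D-\rho)^2}{4s\rho}\Big]^+,\tag{9}$$

with $J(s,0)=\infty$. On the sphere $\|x\|^2=ns$, the points within distortion $D$ of $c$ form a cap whose angle $\theta\le\pi/2$ satisfies $\sin\theta=e^{-J(s,\rho_c)}$, or the empty set. Such a cap has normalized area at most $\sin^{n-1}\theta$. The fraction $\alpha(s)$ of this sphere on which $\ell\le nD$ therefore satisfies

$$\alpha(s)\le\sum_{c}e^{-(n-1)J(s,\rho_c)}.\tag{10}$$

*Proof of Theorem 6.* The lower bound is (8) with $s=1+2\delta$. The choice $u=1/D_0$ gives $\bar s\le e^{2\delta}$. The choice $u=1/D$ gives $\bar s\le w(1+2\delta-\log w)\le1+2\delta w$, where $w=1+D-D_0$.

For the strict upper bound, we claim that for $s>D$ and $\rho,u>0$,

$$K(\rho/\tau)+J(s,\rho)\ge\frac12\Big[\log(1+u\tau)+\frac{us}{1+u\tau}-uD\Big].\tag{11}$$

We may assume $J<\infty$. Let $(Y,Z)$ be centered and jointly Gaussian, with variances $s,\rho$ and $\mathbb E(Y-Z)^2=D$. Then $J=I(Y;Z)$, and the left side is $D(P_{Z|Y}\|\mathcal N(0,\tau)|P_Y)$. Applying the variational lower bound on relative entropy to the function $-u(Y-z)^2/2$ gives (11).

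Fix the $u$ that attains $\bar s$. The right side of (11) is increasing in $s$ and equals $R$ at $s=\bar s$. At $(s,\rho)=(\tau+D,\tau)$, the left side is $\frac12\log(1+\tau/D)<R$. Hence $\bar s>\tau+D>1$.

Put $K^+(w):=K(\max\{w,1\})$. We next show that

$$K^+(w)+J(\bar s,\rho)>R\quad\text{whenever }0\le\rho\le w-D_0e^{w-1}.\tag{12}$$

Note that $w-D_0e^{w-1}\le\tau w$, with equality only at $w=1$. If $\rho>\tau$, then $w>\rho/\tau>1$, and (12) follows from (11). If $\rho\le\tau$, then $J(\bar s,\rho)\ge J(\bar s,\tau)\ge R$, because $J(\bar s,\cdot)$ is nonincreasing on $[0,\bar s-D]$. The last inequality is strict. Otherwise, by (11), $K(\rho/\tau)+J(\bar s,\rho)$ would be minimized at $\rho=\tau$, where its derivative is negative.

By Lemma 7(i), (iii), compactness and (12), there is $\eta\in(0,\bar s-1)$ such that, for large $n$,

$$K^+(s_c)+J(s,\rho_c)\ge R+\eta\quad\text{for all }c\text{ and all }|s-\bar s|\le\eta.$$

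By Lemma 7(i), (ii), the number of codewords with $s_c\ge w$ is at most

$$2n^2M\,\gamma\{\|x\|^2\ge nw-C\sqrt n\}\le Me^{-nK^+(w)+o(n)},$$

uniformly for $0\le w\le C$. Grouping the codewords by $\lfloor ns_c\rfloor$ gives $\sum_ce^{nK^+(s_c)}\le Me^{o(n)}$. Thus (10) shows that $\alpha(s)\to0$ uniformly for $|s-\bar s|\le\eta$. By (7), $\overline E(D)\le K(\bar s-\eta/2)<K(\bar s)$. ∎

### C. The shape of the codebook

Let $\xi_c:=\rho_c-\tau$, and define

$$\phi(b):=\frac1M\big|\{c:|\xi_c|>b\}\big|,\qquad\pi(b):=\sum_{c:\,|\xi_c|>b}p_c.$$

**Theorem 8.** *There are positive constants $a,A,b_0$, depending only on $R$, such that the following hold for all large $n$, all stable codebooks of size $\lceil e^{nR}\rceil$, and $A\sqrt{\log n/n}\le b\le b_0$.*

*(a) If $R<\frac12\log2$, then $\max\{\phi(b),\pi(b)\}\le e^{-anb}$.*

*(b) If $R>\frac12\log3$, then $e^{-Anb^2}\le\phi(b)\le e^{-anb^2}$.*

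In case (b), moderate deviations of the codeword power occur at speed $nb^2$, like those of the source power. In case (a), their exponent at that speed is infinite.

The idea for (a) is to move the cell of a deviating codeword slightly toward the typical sphere. Its probability increases, so stability forces the codebook to serve it more accurately. At low rates, only codewords with a larger deviation of the opposite sign can do so. Repeating the argument leads to deviations of constant size, which are exponentially rare.

*Proof.* Constants in $O(\cdot)$ depend only on $R$. Let $\zeta>0$ be sufficiently small, depending on $R$, and set $A=2\zeta^{-2}$, $b_0=\zeta^2$ and $h=\zeta b$. Then

$$b^2\le h,\qquad\frac{\log n}n\le\zeta^2h^2,\qquad n^{-1/2}=o(h).$$

*Step 1: An upper bound at all rates.* Call $c$ *regular* if $\Delta_c\le D_0s_c+2h$. If $c$ is not regular, then $\mathcal U_c$ lies in the set of Lemma 7(iv). The irregular cells thus have total probability at most $2n^6e^{-nh/8}\le e^{-nh/9}$. For regular $c$, Lemma 7(iii) and $e^{s-1}\ge s$ give

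$$\Delta_c=D_0s_c+O(h),\qquad\xi_c=\tau(s_c-1)+O(h).\tag{13}$$

If also $|\xi_c|>b$, then $|\|x\|^2/n-1|\ge b/2$ on $\mathcal U_c$. Therefore

$$\pi(b)\le e^{-nh/9}+4e^{-nK(1+b/2)}\le5e^{-nb^2/20}.\tag{14}$$

Lemma 7(i) gives $\phi(b)\le n^2\pi(b)$. Since $nb^2\ge A^2\log n$, the upper bound in (b) follows.

*Step 2: Low rates.* Suppose that $D_0>\frac12$. Then

$$\mu:=\frac{2D_0}\tau-1>1.$$

Put $\beta:=(1+\mu)/2$. We claim that

$$\pi(b)\le2\pi(\beta b)+e^{-nh/9}.\tag{15}$$

Let $c$ be regular with $b<|\xi_c|\le\beta b$. Let $\sigma$ be the sign of $\xi_c$, and put $\lambda:=1-\sigma h$. The integer parts of $\|x\|^2$ and $\ell(x)$ divide $\mathcal U_c$ into $O(n)$ pieces. Hence there are a set $\mathcal S\subset\mathcal U_c$ and numbers $s,v$ such that $\gamma(\mathcal S)\ge p_c/n^2$ and

$$ns\le\|x\|^2\le ns+1,\qquad nv-1\le\ell(x)\le nv\qquad(x\in\mathcal S).$$

By (13),

$$s-1=\frac{\xi_c}\tau+O(h),\qquad s-v=\tau+\xi_c+O(h),\qquad v=D_0+O(b).\tag{16}$$

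A change of variables gives $\gamma(\lambda\mathcal S)\ge\frac12\Gamma\gamma(\mathcal S)$, where $\Gamma:=(\lambda^2e^{(1-\lambda^2)s})^{n/2}$. Moreover,

$$\log\Gamma=n\big[\sigma h(s-1)+O(h^2)\big]\ge nhb/2\ge9\log n.$$

Define $v':=v\,e^{(\lambda^2-1)s}n^{18/n}$, so that $(\lambda^2v/v')^{n/2}=\Gamma/n^9\ge1$. The set $\lambda\mathcal S$ lies in the ball with center $\lambda c$ and squared radius $n\lambda^2v$. By Lemmas 5 and 7(i), the part of $\lambda\mathcal S$ on which $\ell\ge nv'$ has measure at most $\Gamma/(n^5M)\le\Gamma p_c/n^3$. The remaining part $\mathcal S'_c$ therefore satisfies

$$\gamma(\mathcal S'_c)\ge\frac{\Gamma p_c}{4n^2}\ge2p_c.\tag{17}$$

Take $\lambda x\in\mathcal S'_c$ and let $c'=q(\lambda x)$. We use the identity

$$\|\lambda x-c'\|^2=\lambda\|x-c'\|^2+(1-\lambda)\|c'\|^2-\lambda(1-\lambda)\|x\|^2.\tag{18}$$

The left side is less than $nv'$, and $\|x-c'\|^2\ge\ell(x)\ge nv-1$. Since $v'=v(1-2\sigma hs)+O(h^2)$, we obtain

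$$\begin{aligned}\sigma h\rho_{c'}&\le v'-\lambda v+\lambda(1-\lambda)s+O(1/n)\\&=\sigma h\big[s-v-2v(s-1)\big]+O(h^2).\end{aligned}$$

Dividing by $h$ and using (16) gives, for small $\zeta$,

$$\sigma\xi_{c'}\le-\mu|\xi_c|+O(h)<-\beta b.$$

Thus $\mathcal S'_c$ lies in the cells counted by $\pi(\beta b)$. For each sign $\sigma$, the sets $\mathcal S'_c\subset\lambda\mathcal V_c$ are disjoint. By (17), the regular cells with $b<|\xi_c|\le\beta b$ have total probability at most $\pi(\beta b)$. Adding the irregular cells proves (15).

Let $k$ be the least integer with $\beta^kb>b_0$, so that $k=O(\log n)$. Applying (15) to $b,\beta b,\dots,\beta^{k-1}b$ and then (14) to $b_0$ yields

$$\pi(b)\le2^k\big(5e^{-nb_0^2/20}+e^{-n\zeta b/9}\big).$$

The factor $2^k$ is polynomial in $n$, while $nb\ge\sqrt n$. Together with $\phi\le n^2\pi$, this proves (a).

*Step 3: High rates.* Suppose that $D_0<\frac13$. Put $t:=b/\zeta\le\zeta$ and use the distortion level $D:=D_0e^tn^{12/n}$. By Lemma 5,

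$$\gamma\{\|x\|^2\le n(1+t),\ \ell(x)\ge nD\}\le n^{-2}e^{-nK(1+t)}.$$

Comparison with (7) gives an $s=1+t+O(1/n)$ with $\alpha(s)\ge\frac12$.

We have $D/s=D_0(1+t^2/2)+O(\zeta t^2)$. If $|\xi_c|\le b$, then $s-D-\rho_c=\tau t+O(\zeta t)$, so (9) gives

$$e^{-2J(s,\rho_c)}=D_0-\frac{1-3D_0}4t^2+O(\zeta t^2).$$

Since $MD_0^{(n-1)/2}=O(1)$ and $nt^2\to\infty$, these codewords contribute $o(1)$ to (10). Each remaining codeword contributes at most $(D/s)^{(n-1)/2}=O(e^{nt^2}/M)$. Hence $\phi(b)\ge e^{-2nt^2}=e^{-Anb^2}$. ∎

### D. The exact exponent below half a bit

**Theorem 9.** *Let $0<R<\frac12\log2$. There is $D_1\in(D_0,1)$, depending only on $R$, such that for $D_0<D<D_1$, every sequence of stable codebooks of sizes $\lceil e^{nR}\rceil$ satisfies*

$$\lim_{n\to\infty}-\frac1n\log e(\mathcal C_n,D)=K(s^*),\qquad s^*:=\big(\tau+\sqrt{D-\tau D_0}\big)^2.\tag{19}$$

This is the expression in [13, Theorem 3] for a random spherical codebook, again with power $\tau$. As $\delta\to0$,

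$$K(s^*)=F-(e^{2R}-1)\delta^3+O(\delta^4),\qquad K(1+2\delta)=F-2\delta^3+O(\delta^4).$$

The loss therefore appears one order beyond the quadratic term seen by the MD regime. These expansions and Theorem 6 also show that (19) is false for $R>\frac12\log3$ and small $\delta$, so some restriction on the rate is necessary.

*Proof.* By Theorem 8(a), uniformly for $0\le b\le b_0$,

$$\max\{\phi(b),\pi(b)\}\le e^{-anb+o(n)}.\tag{20}$$

Put $\Delta(t):=t^2-2\tau t+\tau$ and $t^*:=\sqrt{s^*}$. Then $\Delta(1)=D_0$, $\Delta(t^*)=D$ and $J(s^*,\tau)=R$. Also $t^*\downarrow1$ as $D\downarrow D_0$.

For the direct part, write $X=\sqrt n\,T\Theta$, where $\Theta$ is uniform on the unit sphere and independent of $T\ge0$. Fix $t\in[1,t^*]$, where we may assume $t^*\le\frac32$, and let $g:=D-\Delta(t)$. Suppose that

$$n-1\le\|X\|^2\le n,\qquad\ell(X)\le n(D_0+g/4),\qquad|\xi_{q(X)}|\le g/4.$$

Then (18), with $\lambda=t/T$ and $c'=q(X)$, gives

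$$\tfrac1n\ell(\sqrt n\,t\Theta)\le\Delta(t)+(2t-1)g/4+O(1/n).$$

This is at most $D$ unless $g=O(1/n)$. The first of the three conditions is independent of $\Theta$ and has probability at least $1/n$, by (7). Lemma 7(iv) and (20) bound the probability that it holds and one of the others fails. With $a':=\min\{a/4,1/32\}$, we conclude that

$$\mathbb P\big(\ell(\sqrt n\,t\Theta)>nD\big)\le e^{-na'(D-\Delta(t))+o(n)}\tag{21}$$

uniformly for $t\in[1,t^*]$. The bound is trivial when $g=O(1/n)$.

The derivative of $K(t^2)-a'\Delta(t)$ at $t=1$ is $-2a'D_0<0$. Hence, for $D$ near $D_0$,

$$K(t^2)+a'(D-\Delta(t))\ge K(s^*)\qquad(1\le t\le t^*).\tag{22}$$

Divide $[1,t^*]$ into intervals of length at most $1/n$. The Chernoff bound, (21) and (22) show that the event $1\le T\le t^*$ contributes at most $e^{-nK(s^*)+o(n)}$ to $e(\mathcal C_n,D)$. The event $T>t^*$ has probability at most $e^{-nK(s^*)}$. By Lemma 7(iv), the event $T<1$ contributes at most $n^6e^{-n(D-D_0)/8}$, and $(D-D_0)/8\ge K(s^*)$ by (22) at $t=1$. Thus $\underline E(D)\ge K(s^*)$.

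For the converse, note that at $(s,\rho,D)=(1,\tau,D_0)$ we have $\partial_\rho J=0$, $\partial_sJ=\frac12$ and $J=\frac12\log(s/D)$. Also, (9) gives $J\ge\frac12\log(s/D)$ everywhere. There is therefore $b_1\in(0,b_0]$ such that, for $(s,D)$ near $(1,D_0)$ and all $\rho\ge0$,

$$J(s,\rho)\ge J(s,\tau)-a\min\{|\rho-\tau|,b_1\}.$$

Grouping the codewords by $\lfloor n|\xi_c|\rfloor$ and using (20) gives $\sum_ce^{na\min\{|\xi_c|,b_1\}}\le Me^{o(n)}$. By (10),

$$\alpha(s)\le e^{n(R-J(s,\tau))+o(n)}.$$

For small $\eta>0$, this tends to zero uniformly on $[s^*+\eta,s^*+2\eta]$. By (7), $\overline E(D)\le K(s^*+2\eta)$. Let $\eta\to0$. ∎

## V. Conclusion

Under the hypotheses of [6], minimizing the mean distortion yields the optimal MD exponent. For the Gaussian source and the DMSs of Theorem 3, it rules out the optimal LD exponent. For the Gaussian source below half a bit and $D$ near $D_0$, the loss is exactly that of a spherical codebook.

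Three questions remain open. (i) Which behavior in Theorem 8 holds for $\frac12\log2\le R\le\frac12\log3$? (ii) Outside the range of Theorem 9, does the exponent of the Gaussian minimizers exist, and what is it? (iii) Do the codeword types of a DMS show a similar confinement at low rates?

## Appendix: Proof of Lemma 7

Up to null sets, the cells are convex. By the Brascamp–Lieb inequality [19], $\gamma$ conditioned on a convex set satisfies

$$\operatorname{Var}f(X)\le\mathbb E\|\nabla f(X)\|^2.\tag{23}$$

*(i)* Condition on $\mathcal V_c$. Choose a unit vector $\theta$ such that $Z=\langle X-c,\theta\rangle$ has variance $v\ge\Delta_c$. Then $\mathbb EZ=0$, and (23) gives $v\le1$ and $\mathbb EZ^4\le4v+v^2\le5v$. By Hölder's inequality,

$$m:=\mathbb EZ^+=\tfrac12\mathbb E|Z|\ge v/\sqrt{20}.$$

Inserting $c+m\theta$ gains at least $p_c\mathbb E[2mZ-m^2]^+\ge p_cm^2$. Thus $G^*\ge p_c\Delta_c^2/20$. The converse of the rate-distortion theorem gives $\sum_cp_c\Delta_c\ge M^{-2/n}\ge D_0/2$. Summing over $c$ and using Jensen's inequality, we get $G^*\ge D_0^2/(80M)$.

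To bound $p_c$ from below, we may assume $p_c\le\frac12$. Since $\sum_{c'}p_{c'}\|c'\|^2\le n$, some $c'\ne c$ has $\|c'\|^2\le2n$. Jensen's inequality gives $p_ce^{\|c\|^2}\le\mathbb Ee^{\langle c,X\rangle}=e^{\|c\|^2/2}$, so $\|c\|^2\le2\log(1/p_c)$. By Lemma 1 and the centroid property,

$$\frac{D_0^2}{80M}\le L(c)\le p_c\|c-c'\|^2\le4p_c\Big(n+\log\frac1{p_c}\Big).$$

The right side is increasing in $p_c$ and is $O(1/(nM))$ at $p_c=1/(n^2M)$. Hence $p_c\ge1/(n^2M)$ for large $n$. Finally, $p_ce^{ns_c/4}\le\mathbb Ee^{\|X\|^2/4}=2^{n/2}$, so $s_c\le4R+2$.

*(ii)* By (23), the conditional variances of $\|X\|^2$ and $\|X-c\|^2$ on $\mathcal V_c$ are at most $4ns_c$. Apply Chebyshev's inequality.

*(iii)* A ball of radius $\sqrt{nv}$ has volume at most $(2\pi ev)^{n/2}$. Bounding the Gaussian density on $\mathcal U_c$ gives

$$\frac1{2n^2M}\le\gamma(\mathcal U_c)\le\Big[\Big(\Delta_c+\frac C{\sqrt n}\Big)e^{1-s_c+C/\sqrt n}\Big]^{n/2}.$$

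Raise both sides to the power $2/n$.

*(iv)* The event $\|x\|^2/n\notin[\frac12,2]$ has measure at most $2e^{-nK(1/2)}\le2e^{-nh/8}$. Cover its complement by $O(n)$ shells $j-1\le\|x\|^2\le j$ with $n/2\le j\le2n$. On each shell, apply Lemma 5 with $z=0$, $u=j/n$ and $v=D_0(j-1)/n+h$. Here $D_0/4\le v\le u$, because $h\le\tau/2$. Each shell contributes at most

$$n^4(D_0u/v)^{n/2}=O(n^4)(1+h/2)^{-n/2}=O(n^4)e^{-nh/8}.$$

Summing over the shells completes the proof. ∎
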